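# Characterization of Monotone Curvature for a Trust-Region Marginal Function at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andrews and Vicente showed that the optimal value of a trust-region problem has a nonincreasing second derivative in the radius. We replace the minimum by a Gibbs integral at temperature $T>0$ and determine exactly when this property survives. It does so if and only if the Hessian is positive semi-definite or its lowest eigenspace contains a plane orthogonal to the gradient. In these cases the third derivative keeps its sign along every line on which the radius grows and the gradient is scaled down.

Two inequalities follow for Gaussian vectors with an arbitrary nondegenerate covariance, in finite dimensions or in a separable Hilbert space. The norm has a convex reversed hazard rate, whatever the mean. The probability of a centered ball satisfies the Griffiths–Hurst–Sherman concavity inequality as the mean moves along any ray from the origin. The monotonicity theorem of Andrews and Vicente is recovered as $T\to0$.

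**Keywords.** Marginal function, trust regions, Gaussian measure of ellipsoids, GHS inequality, reversed hazard rate

**AMS subject classifications.** 60E15, 62H10, 90C20, 90C31

## 1 Introduction

Our starting point is the marginal function of the trust-region problem,

$$v(\Delta,h)=\min\left\{\,h\,g^\top s+\tfrac12 s^\top Hs\ :\ \|s\|\le\Delta\,\right\}. \tag{1.1}$$

Here $H$ is a symmetric matrix of order $n$, $g\in\mathbb R^n$, the norm is Euclidean, $\Delta>0$ is the radius, and $h\ge0$ scales the gradient. Andrews and Vicente [2] proved that $v$ is continuously differentiable in $\Delta$ and has a nonincreasing second derivative, even when the problem is nonconvex.

Their purpose was to measure how far the ellipsoids of one Gaussian population reach into another population. The function (1.1) measures this geometrically. The probability that an observation falls in such an ellipsoid is governed instead by

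$$v_T(\Delta,h)=-T\log\int_{\|s\|\le\Delta}\exp\left(-\frac{h\,g^\top s+\frac12s^\top Hs}{T}\right)ds,\qquad T>0. \tag{1.2}$$

We call $v_T$ the marginal function at temperature $T$. It converges pointwise to $v$ as $T\to0$. For positive definite $H$, the function $-v_T/T$ is the logarithm of the Gaussian probability of a ball, up to a quadratic polynomial in $h$. Thus the theorem of [2] describes these probabilities in the limit of small noise. We show that its conclusion holds exactly, at every noise level and in every dimension.

Let $\lambda_1$ be the smallest eigenvalue of $H$ and $E(\lambda_1)$ its eigenspace. Suppose that

$$H\ \text{is positive semi-definite}\qquad\text{or}\qquad\dim\big(E(\lambda_1)\cap g^\perp\big)\ge2. \tag{1.3}$$

We prove that, for every $T>0$,

$$\big(a\,\partial_\Delta-b\,\partial_h\big)^3\,v_T(\Delta,h)\le0\qquad\text{for all } a,b\ge0,\ \Delta>0,\ h\ge0. \tag{1.4}$$

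If (1.3) fails, then (1.4) fails at every temperature, already for $b=0$.

For $b=0$, inequality (1.4) gives the convexity of the reversed hazard rate of the norm of a nondegenerate Gaussian vector. For $a=0$, it is the inequality known in statistical mechanics as the concavity of the magnetization, or the scalar Griffiths–Hurst–Sherman (GHS) inequality. Here it needs no assumption on the signs of the entries of $H$ or $g$.

At $T=0$ these two statements are equivalent, because $v(\Delta,h)=h^2v(\Delta/h,1)$, and they follow from a formula for the Lagrange multiplier. At $T>0$ there is neither homogeneity nor a single multiplier. We treat the radius by estimating the velocity of the quantiles of one coordinate. The result then serves as the boundary condition in a maximum principle, which gives the other directions.

Section 2 recalls what the general theory provides. Section 3 contains the proof and the characterization, and Section 4 derives the curvature of $v_T$. The consequences for Gaussian probabilities are in Section 5. Section 6 shows that the result extends neither to general convex regions nor to the fourth derivative.

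## 2 Applying the theory of log-concave functions

The basic tool for integrals such as (1.2) is due to Prékopa [13].

**Theorem 2.1** *If $f(x,y)$ is log-concave on $\mathbb R^k\times\mathbb R^l$ and integrable in $y$ for each $x$, then $\int f(x,y)\,dy$ is log-concave in $x$.*

It shows that $v_T$ is convex in $\Delta$ when $H$ is positive semi-definite. Further inequalities for dilations and shifts of Gaussian measures were obtained by Anderson [1], Ehrhard [5], Cordero-Erausquin, Fradelizi, and Maurey [4], and Pinelis [12]. These are valid for all symmetric convex sets, whereas (1.4) is false for a square. For Euclidean balls, log-concavity properties were studied by Finner and Roters [8], Yu [16], and Mukerjee and Ong [11]. None of these results gives the sign of a third derivative.

Apart from [2], the closest third-order results that we know are of two kinds. Sampford [15] proved that the hazard rate of the univariate normal law is convex. Griffiths, Hurst, and Sherman [9] proved the concavity of the magnetization for Ising ferromagnets. Their theorem was extended to continuous spins by Ellis, Monroe, and Newman [6] and by Ellis and Newman [7]. That theory concerns product measures perturbed by couplings of one sign. A Gaussian measure restricted to a ball is not of this form when $n\ge2$.

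We will pass to limits by means of the following classical fact (see [14]).

**Proposition 2.1** *A real function on an open interval has nonnegative third divided differences if and only if it is differentiable and its derivative is convex. In particular, this property is preserved under finite pointwise limits.*

## 3 Characterization of the sign of the third derivative

Dividing $H$ and $g$ by $T$, we may take $T=1$. The substitution $s\to-s$ changes the sign of the linear term. In Sections 3.1–3.4 the matrix $H$ is positive semi-definite.

### 3.1 Smoothing the constraint

Fix $\varepsilon>0$. Let $\chi(t)=(t/(t+\varepsilon))^4$ for $t>0$ and $\chi(t)=0$ for $t\le0$. Define, for $\Delta>0$ and $h\in\mathbb R$,

$$Z(\Delta,h)=\int_{\mathbb R^n}\chi(\Delta^2-\|s\|^2)\,e^{hg^\top s-\frac12s^\top Hs}\,ds,\qquad w=\log Z. \tag{3.1}$$

We allow $n=0$, in which case $Z=\chi(\Delta^2)$ and

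$$w_\Delta=\frac{8\varepsilon}{\Delta^3+\varepsilon\Delta},\qquad w_{\Delta\Delta\Delta}=\frac{16\varepsilon\,(6\Delta^4+3\varepsilon\Delta^2+\varepsilon^2)}{(\Delta^3+\varepsilon\Delta)^3}>0. \tag{3.2}$$

By (3.2), $\log\chi(\rho^2)$ is increasing and concave in $\rho>0$. Also $(\Delta^2-\|s\|^2)^{1/2}$ is concave on the cone $\|s\|\le\Delta$. Hence the integrand in (3.1) is log-concave in $(\Delta,s)$. By Theorem 2.1 and the monotonicity of $\chi$, for every $n$,

$$w_\Delta>0,\qquad w_{\Delta\Delta}\le0. \tag{3.3}$$

By symmetry, $e^{hg^\top s}$ can be replaced by $\cosh(hg^\top s)$ in (3.1). Rescaling to the unit ball then gives

$$Z(\Delta,h)=\Delta^{n+8}A(\Delta^2,h), \tag{3.4}$$

where $A(t,h)$ is smooth for $t>-\varepsilon$, positive for $t\ge0$, and even in $h$.

### 3.2 Computing the third derivative in the radius

In this section and the next we prove that $w_{\Delta\Delta\Delta}\ge0$, by induction on $n$. The case $n=0$ is (3.2).

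Let $n\ge1$, fix $h$, and rotate so that $H$ is diagonal. Let $y$ be one coordinate of $s$, let $\alpha\ge0$ be its eigenvalue, and let $x$ be the corresponding component of $hg$. Denote by $\hat w$ the function $w$ formed with the other $n-1$ coordinates. Put

$$\rho=\sqrt{\Delta^2-y^2},\qquad \ell(\rho)=\hat w(\rho,h)+\tfrac12\alpha\rho^2 .$$

Then

$$w=F(\Delta)-\tfrac12\alpha\Delta^2,\qquad F(\Delta)=\log\int_{-\Delta}^{\Delta}e^{xy+\ell(\rho)}\,dy. \tag{3.5}$$

Write $p=\ell'$ and $B=p-\rho p'=\hat w_\rho-\rho\,\hat w_{\rho\rho}$. From (3.3) and the induction hypothesis,

$$p>0,\qquad B\ge0,\qquad p''\ge0. \tag{3.6}$$

By (3.4), $\ell(\rho)$ is $k\log\rho$ plus a smooth function of $\rho^2$, where $k=n+7\ge8$.

Fix $\Delta$. Let $f(y)=e^{xy+\ell(\rho)-F}$, a probability density on $(-\Delta,\Delta)$, and write $\langle\cdot\rangle$ for its mean. Let $\omega(y)=p(\rho)/\rho>0$. Primes on functions of $y$ denote derivatives in $y$. We have

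$$f'=(x-\omega y)f,\qquad\omega'=\frac{yB}{\rho^3},\qquad F'=\Delta\langle\omega\rangle. \tag{3.7}$$

The velocity $\xi$ of the quantiles of $f$, as $\Delta$ increases, is defined by

$$f(y)\,\xi(y)=\int_{-\Delta}^y(F'-\Delta\omega)f=-\int_y^\Delta(F'-\Delta\omega)f. \tag{3.8}$$

We will use the abbreviations

$$\eta=\Delta-y\xi,\qquad\zeta=\Delta\xi-y,\qquad\gamma=\frac{\eta B}{\rho^3}.$$

Differentiating (3.8) gives

$$\xi'=F'-x\xi-\omega\eta. \tag{3.9}$$

A second differentiation, together with (3.7), gives

$$(f\xi')'=f\,(\omega\xi-y\gamma). \tag{3.10}$$

The function $\xi$ is smooth on the closed interval $[-\Delta,\Delta]$. Indeed, near $y=\Delta$ the integrand in (3.8) is $(\Delta-y)^{k/2-1}$ times a smooth function. Its integral from $y$ to $\Delta$ is therefore $(\Delta-y)^{k/2}$ times a smooth function. The density $f$ has the same form with a positive factor. The other endpoint is similar. Since $\omega$ is unbounded at the endpoints, (3.9) forces $\eta(\pm\Delta)=0$, that is, $\xi(\pm\Delta)=\pm1$.

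We now change variables along $\xi$. At second order this device underlies the local form of Prékopa's theorem given by Ball, Barthe, and Naor [3]. It also determines the third derivative, as in Wigner's $2n+1$ rule of perturbation theory.

For small $|t|$, the map $y\mapsto y+t\xi(y)$ is a diffeomorphism of $[-\Delta,\Delta]$ onto $[-\Delta-t,\Delta+t]$. Hence

$$F(\Delta+t)-F(\Delta)=\log\langle e^{G}\rangle,\qquad G=tx\xi+\ell(\rho_t)-\ell(\rho)+\log(1+t\xi'),$$

where $\rho_t^2=\rho^2+2t\eta+t^2(1-\xi^2)$. Both $\eta/\rho^2$ and $(1-\xi^2)/\rho^2$ are smooth up to the endpoints, so $G$ is smooth in $(t,y)$ there too.

By (3.9), $\partial_tG$ at $t=0$ is the constant $F'$. Thus $G-tF'=O(t^2)$ uniformly in $y$, and

$$\log\langle e^G\rangle=\langle G\rangle+O(t^4).$$

It follows that $F'''=\langle\partial_t^3G\rangle$ at $t=0$. Since $\eta^2-\zeta^2=\rho^2(1-\xi^2)$, the derivatives of $\rho_t$ at $t=0$ are

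$$\dot\rho=\frac\eta\rho,\qquad\ddot\rho=-\frac{\zeta^2}{\rho^3},\qquad\dddot\rho=-\frac{3\dot\rho\ddot\rho}{\rho}.$$

Substituting in $\partial_t^3\ell(\rho_t)=p''\dot\rho^3+3p'\dot\rho\ddot\rho+p\dddot\rho$, we obtain

$$F'''=\left\langle\frac{p''\eta^3}{\rho^3}\right\rangle+3\left\langle\frac{\gamma\zeta^2}{\rho^2}\right\rangle+2\left\langle(\xi')^3\right\rangle. \tag{3.11}$$

### 3.3 The sign of the third derivative in the radius

We show that the first two terms of (3.11) are nonnegative and that the second absorbs the negative part of the third.

The reflection $(x,y)\to(-x,-y)$ changes the signs of $\xi$ and $\zeta$ and preserves $\xi'$, $\eta$, and $\gamma$. Since $x$ is arbitrary, each statement proved for $y\ge0$ has a mirror image for $y\le0$.

**Step 1. The function $\eta$ is positive on $(-\Delta,\Delta)$.**

Fix $y_0\in(-\Delta,\Delta)$ and use the subscript $0$ for values at $y_0$. Let $\langle\cdot\rangle_+$ and $\langle\cdot\rangle_-$ be the conditional means on $y>y_0$ and on $y<y_0$. Put

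$$\phi(y)=\omega(y)(\Delta-\xi_0y).$$

By (3.7) and (3.8), the derivative of $f\cdot(\xi-\xi_0)$ is $f\cdot(F'-x\xi_0-\phi)$. The function $f\cdot(\xi-\xi_0)$ vanishes at $-\Delta$, $y_0$, and $\Delta$. Integrating on each side of $y_0$ and using (3.9), we find

$$\langle\phi\rangle_+=\langle\phi\rangle_-=F'-x\xi_0=\phi(y_0)+\xi'(y_0). \tag{3.12}$$

If $\eta_0=0$, then $\xi_0\ne0$ and $\phi=\xi_0\,\omega\cdot(y_0-y)$. This has strictly opposite signs on the two sides of $y_0$, contradicting (3.12). Since $\eta(0)=\Delta$, we conclude that $\eta>0$, and hence $\gamma\ge0$.

**Step 2. If $y_0\ge0$ and $\xi'(y_0)<0$, then $\xi_0>0$ and $y_0>0$.**

Suppose that $\xi_0\le0$. Let $[y_0,y_2)$ be the largest interval starting at $y_0$ on which $\xi'<0$. There $\xi\le0$, so $f\xi'$ is nonincreasing by (3.10). But $f\xi'$ is negative at $y_0$ and vanishes at $y_2$, because either $\xi'(y_2)=0$ or $y_2=\Delta$. This contradiction shows that $\xi_0>0$.

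If $y_0=0$, the mirror statement would also give $\xi_0<0$. Hence $\xi'(0)\ge0$.

**Step 3. If $y_0\ge0$ and $\xi'(y_0)<0$, then**

$$\zeta_0>0\qquad\text{and}\qquad-\xi'(y_0)\le\frac{\Delta\zeta_0}{y_0\rho_0^2}. \tag{3.13}$$

Call a function on $(-\Delta,\Delta)$ *supported* if it is bounded below by an affine function that agrees with it at $y_0$. We first claim that, for any constant $c$,

$$\phi(y)+c\,\omega(y)\,y\,(y-y_0)\ \text{ is supported}\quad\Longrightarrow\quad\xi'(y_0)\ge-c. \tag{3.14}$$

Integration by parts gives $\langle(\omega y-x)(y-y_0)\rangle_\pm=1$. If the affine minorant has slope $c_1$, then (3.12) yields, for both choices of sign,

$$\xi'(y_0)=\langle\phi\rangle_\pm-\phi(y_0)\ \ge\ (c_1-cx)\langle y-y_0\rangle_\pm-c .$$

For one of the two choices the first term on the right is nonnegative. This proves (3.14).

Next, the convexity of $p$ gives

$$\omega(y)\ge p'(\rho_0)+\frac{B_0}{\rho},$$

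with equality at $y_0$. The right side is convex in $y$, so $\omega$ is supported. Moreover $\Delta^2-yy_0\ge\rho\rho_0>0$, with equality in the first inequality at $y_0$. Therefore

$$\omega(y)(\Delta^2-yy_0)\ge p'(\rho_0)(\Delta^2-yy_0)+B_0\rho_0,$$

and $\omega(y)(\Delta^2-yy_0)$ is supported as well.

By Step 2, $y_0$ and $\xi_0$ are positive. Suppose that $\zeta_0\le0$. The identity

$$\Delta-\xi_0y=\frac{\xi_0}{y_0}(\Delta^2-yy_0)-\frac{\Delta\zeta_0}{y_0}$$

shows that $\phi$ is a nonnegative combination of the two supported functions. Then (3.14) with $c=0$ contradicts $\xi'(y_0)<0$. Hence $\zeta_0>0$.

Now take $c=\Delta\zeta_0/(y_0\rho_0^2)>0$. Comparing values, slopes, and second derivatives at $y_0$ verifies that

$$\Delta-\xi_0y+c\,y(y-y_0)=\frac{\eta_0}{\rho_0^2}(\Delta^2-yy_0)+c\,(y-y_0)^2.$$

After multiplication by $\omega>0$, both terms on the right are supported, the first because $\eta_0>0$. So (3.14) gives (3.13).

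**Step 4. Absorbing the negative part of $\xi'$.**

Let $(y_1,y_2)$ be a connected component of $\{y\in(0,\Delta):\xi'(y)<0\}$. Since $\xi'(0)\ge0$, we have $\xi'(y_1)=0$. On this interval $\xi>0$, so (3.10) gives

$$f(y)\,|\xi'(y)|\le\int_{y_1}^yf(z)\,z\,\gamma(z)\,dz. \tag{3.15}$$

Consider $\Psi=\zeta^2/(y\rho^2)$ on the same interval. Its derivative is

$$\Psi'=\frac{2\Delta\zeta}{y\rho^2}\,\xi'-\frac{\zeta^2}{y^2\rho^2}-\frac{2\zeta\,(\rho^2-y\zeta)}{y\rho^4}.$$

Here $\zeta>0$ and $\rho^2-y\zeta=\Delta\eta>0$. Thus (3.13) gives $\Psi'\le-2(\xi')^2$. As $\Psi\ge0$, it follows that $2\int_z^{y_2}(\xi')^2\le\Psi(z)$.

Multiply (3.15) by $2(\xi')^2$, integrate, and exchange the order of integration. The result is

$$2\int_{y_1}^{y_2}f\,|\xi'|^3\ \le\ \int_{y_1}^{y_2}f(z)\,z\,\gamma(z)\Psi(z)\,dz\ =\ \int_{y_1}^{y_2}f\,\frac{\gamma\zeta^2}{\rho^2}.$$

Summing over these components and over those in $(-\Delta,0)$, we get

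$$2\langle(\xi')^3\rangle\ge-\left\langle\frac{\gamma\zeta^2}{\rho^2}\right\rangle .$$

By (3.6), Step 1, and (3.11), $F'''\ge0$. This completes the induction.

We also need the sign of one mixed derivative. By (3.7), $\partial_xF'=\Delta\operatorname{Cov}(y,\omega)$, where the covariance is taken under $f$. The function $\omega$ is a nondecreasing function of $|y|$. So is the conditional mean of $xy$ given $|y|$, which equals $x|y|\tanh(x|y|)$. Two nondecreasing functions of one variable have nonnegative covariance, so $x\,\partial_xF'\ge0$. Any coordinate can play the role of $y$, and the sum of these $n$ quantities is $h\,w_{\Delta h}$. We have proved the following.

**Proposition 3.1** *If $H$ is positive semi-definite, the function $w$ in (3.1) satisfies $w_{\Delta\Delta\Delta}\ge0$ and $w_{\Delta h}\ge0$ for all $\Delta>0$ and $h\ge0$.*

### 3.4 Perturbing the radius and the gradient together

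We next prove, by a second induction on $n$, that

$$(-a\,\partial_\Delta+b\,\partial_h)^3w\le0\qquad\text{for } a,b\ge0,\ \Delta>0,\ h\ge0. \tag{3.16}$$

The argument uses the heat flow, which is known to preserve the GHS property in one variable [7]. With the radius as a second variable, the cone of directions in (3.16) is not invariant under the flow. Proposition 3.1 supplies the required sign on the side of the cone through which directions leave.

If $g=0$, and in particular if $n=0$, then (3.16) is contained in Proposition 3.1. Otherwise, rotate and rescale $h$ so that $g=e_1$. Write

$$s=\begin{pmatrix}y\\z\end{pmatrix},\qquad H=\begin{pmatrix}\alpha&-\hat g^\top\\-\hat g&\hat H\end{pmatrix}.$$

The matrix $\hat H$ is positive semi-definite. Let $\hat Z$ and $\hat w$ now be the functions (3.1) for the data $(\hat H,\hat g)$. Integrating over $z$ gives $Z(\Delta,h)=\int e^{hy}M(\Delta,y)\,dy$, where

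$$M(\Delta,y)=e^{-\alpha y^2/2}\,\hat Z(\rho,y)\quad\text{for }|y|<\Delta,\qquad M(\Delta,y)=0\quad\text{otherwise}. \tag{3.17}$$

The function $M$ is even in $y$, and log-concave in $y$ by Theorem 2.1.

Let $U(\tau,\Delta,y)$ be the convolution of $M(\Delta,\cdot)$ with the centered normal density of variance $\tau$, and let $u=\log U$. For $\tau>0$,

$$U(\tau,\Delta,y)=(2\pi\tau)^{-1/2}e^{-y^2/(2\tau)}\,Z^{(\tau)}(\Delta,y/\tau), \tag{3.18}$$

where $Z^{(\tau)}$ is the function (3.1) for the data $(H+\tau^{-1}e_1e_1^\top,\ e_1)$. Thus $u$ is smooth for $\tau>0$ and even in $y$. By Proposition 3.1 and Theorem 2.1,

$$u_{\Delta\Delta\Delta}\ge0,\qquad u_{\Delta y}\ge0,\qquad u_{yy}\le0\qquad(\tau>0,\ y\ge0). \tag{3.19}$$

Fix $\tau_0,\theta_0>0$ and a radius $\Delta$ at which all derivatives will be evaluated. For $0\le\theta\le\theta_0$ put $D=-\partial_\Delta+\theta\,\partial_y$ and

$$R(\tau,y,\theta)=U\,D^3u=D^3U-\frac{3\,(D^2U)(DU)}{U}+\frac{2\,(DU)^3}{U^2}.$$

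We will show that $R\le0$ on $\Omega=[0,\tau_0]\times[0,\infty)\times[0,\theta_0]$.

**Continuity and decay.** By (3.4), $M$ is $(\Delta^2-y^2)_+^{(n+7)/2}$ times a function that is smooth and positive near $\{|y|\le\Delta\}$. The exponent is at least $4$. Hence $M$ is $C^3$, and each partial derivative of order $j\le3$ is bounded in absolute value by $CM^{1-j/4}$, uniformly in $y$.

The corresponding derivatives of $U$ are the convolutions of those of $M$. They are continuous up to $\tau=0$, and by Jensen's inequality they are bounded by $CU^{1-j/4}$. Therefore $|R|\le C'U^{1/4}$. So $R$ is continuous on $\Omega$ if we set $R=0$ where $\tau=0$ and $y\ge\Delta$. It tends to zero uniformly as $y\to\infty$.

**The boundaries $\theta=0$ and $y=0$.** Let $\tau>0$. At $\theta=0$ we have $D^3u=-u_{\Delta\Delta\Delta}\le0$. At $y=0$, evenness gives

$$D^3u=-u_{\Delta\Delta\Delta}-3\theta^2u_{\Delta yy}.$$

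This is nonpositive, because $u_{\Delta y}$ vanishes at $y=0$ and is nonnegative for $y>0$.

**The boundary $\tau=0$.** Let $0\le y<\Delta$. Along the line $t\mapsto(\Delta-t,\,y+\theta t)$ we have

$$\dot\rho=-\frac{\Delta+\theta y}{\rho}<0,\qquad\ddot\rho=-\frac{(\theta\Delta+y)^2}{\rho^3}\le0,\qquad\dddot\rho=-\frac{3\dot\rho\ddot\rho}{\rho}.$$

By (3.17) and the chain rule,

$$D^3u=(\dot\rho\,\partial_\rho+\theta\,\partial_h)^3\hat w+3\ddot\rho\left[\dot\rho\left(\hat w_{\rho\rho}-\frac{\hat w_\rho}{\rho}\right)+\theta\,\hat w_{\rho h}\right].$$

Here the derivatives of $\hat w$ are evaluated at $(\rho,y)$, and $\dot\rho$ is held constant in the first term. That term is nonpositive by the induction hypothesis. The bracket is nonnegative by (3.3) and Proposition 3.1. Thus $R\le0$ at $\tau=0$.

**The interior.** For $\tau>0$ we have $u_\tau=\frac12(u_{yy}+u_y^2)$. Put $Q=D^3u$, and note that $Q_\theta=3D^2u_y$. Applying $D^3$ to the equation for $u$ gives

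$$Q_\tau=\tfrac12Q_{yy}+u_yQ_y+(Du_y)\,Q_\theta .$$

Since $U_\tau=\frac12U_{yy}$, the product $R=UQ$ satisfies

$$R_\tau=\tfrac12R_{yy}+(\theta u_{yy}-u_{\Delta y})\,R_\theta. \tag{3.20}$$

By (3.19), the coefficient of $R_\theta$ is nonpositive.

Suppose that $R$ is positive somewhere in $\Omega$. For small $\delta>0$, the function $R-\delta\tau$ then attains a positive maximum on $\Omega$, necessarily at a point with $\tau,y,\theta>0$. At that point $R_\tau\ge\delta$, $R_{yy}\le0$, and $R_\theta\ge0$. This contradicts (3.20).

Hence $R\le0$. Since $\Delta$, $\tau_0$, and $\theta_0$ were arbitrary, (3.18) shows that $\log Z^{(\tau)}$ satisfies (3.16) for every $\tau>0$. The case $a=0$ follows by continuity from $a>0$. Letting $\tau\to\infty$ and using Proposition 2.1 completes the induction.

**Proposition 3.2** *If $H$ is positive semi-definite, the function $w$ in (3.1) satisfies (3.16) for every $g$.*

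### 3.5 The three cases

We return to (1.2), with an arbitrary symmetric matrix $H$.

**Case I. $H$ is positive semi-definite**

As $\varepsilon\to0$, the function $w$ converges pointwise to $-v_1$, which is smooth. Propositions 3.2 and 2.1 give (1.4).

**Case II. $\lambda_1<0$ and $E(\lambda_1)\cap g^\perp$ contains a plane $P$**

Put $c=-\lambda_1$. For $y\in P$ and $t\ge0$,

$$\int_{\|y\|^2\le t}e^{c\|y\|^2/2}\,dy=\frac{2\pi}{c}\left(e^{ct/2}-1\right)=e^{ct/2}\int_{\|y\|^2\le t}e^{-c\|y\|^2/2}\,dy.$$

Write $s=y+z$ with $y\in P$ and $z\in P^\perp$, and apply this identity with $t=\Delta^2-\|z\|^2$. Restoring $T$, we obtain

$$v_T(\Delta,h)=\tilde v_T(\Delta,h)+\tfrac12\lambda_1\Delta^2. \tag{3.21}$$

The function $\tilde v_T$ has the same $g$, and its Hessian is $H+cI$ on $P^\perp$ and $cI$ on $P$. That matrix is positive semi-definite, so (1.4) follows from Case I.

**Case III. $\lambda_1<0$ and $\dim(E(\lambda_1)\cap g^\perp)\le1$**

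Fix $h>0$ and absorb it into $g$. Put $c=-\lambda_1$, and let $\beta$ be the norm of the projection of $g$ on $E(\lambda_1)$. Either this eigenspace has dimension one, or it has dimension two and $\beta>0$. Define

$$j(\rho)=e^{-c\rho^2/2-\beta\rho}\int_{y\in E(\lambda_1),\ \|y\|\le\rho}e^{g^\top y+c\|y\|^2/2}\,dy.$$

In the two situations we have, respectively,

$$j(\rho)\le2\int_0^\rho e^{c(r^2-\rho^2)/2}\,dr,\qquad j(\rho)\le\frac1c\int_0^{2\pi}e^{\beta\rho(|\cos\vartheta|-1)}\,d\vartheta.$$

So $j$ is bounded and tends to zero at infinity.

Let $L(\Delta)=-v_1-\frac12c\Delta^2-\beta\Delta$. With $z\in E(\lambda_1)^\perp$ and $\rho^2=\Delta^2-\|z\|^2$,

$$e^{L(\Delta)}=\int_{\|z\|\le\Delta}e^{g^\top z-\frac12z^\top(H+cI)z}\;e^{\beta(\rho-\Delta)}\,j(\rho)\,dz.$$

The matrix $H+cI$ is positive definite on $E(\lambda_1)^\perp$. By dominated convergence, $L(\Delta)\to-\infty$ as $\Delta\to\infty$.

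For a lower bound, choose a unit vector $e\in E(\lambda_1)$ with $g^\top e=\beta$. For large $\Delta$, the ball of radius $1/\Delta$ centered at $(\Delta-1/\Delta)e$ is feasible. On that ball,

$$g^\top s-\tfrac12s^\top Hs=\tfrac12c\Delta^2+\beta\Delta+O(1).$$

Hence $L\ge-n\log\Delta-O(1)$, and so $L=o(\Delta)$.

Suppose that $L'''\ge0$ on a half-line. Then $L'$ is convex there, and $L=o(\Delta)$ forces $L'\to0$. A convex function that tends to zero at $+\infty$ is nonnegative. So $L$ is nondecreasing on the half-line, which contradicts $L\to-\infty$.

The three cases give our main theorem. They are displayed in Table 1.

**Theorem 3.1** *Let $H$ be symmetric, $g\in\mathbb R^n$, and $T>0$.*

*If (1.3) holds, then $(a\,\partial_\Delta-b\,\partial_h)^3v_T(\Delta,h)\le0$ for all $a,b\ge0$, $\Delta>0$, and $h\ge0$.*

*If (1.3) fails, then for every $h>0$ there are arbitrarily large radii at which $\partial_\Delta^3v_T>0$.*

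| Cases | Third derivative of $v_T$ |
|---|---|
| $\lambda_1\ge0$ | (1.4) holds |
| $\lambda_1<0$, $\ \dim(E(\lambda_1)\cap g^\perp)\ge2$ | (1.4) holds |
| $\lambda_1<0$, $\ \dim(E(\lambda_1)\cap g^\perp)\le1$ | for $h>0$, $\partial_\Delta^3v_T>0$ at arbitrarily large $\Delta$ |

Table 1: The sign of the third derivative. The classification does not depend on $T>0$.

## 4 Curvature of the marginal functions

Assume (1.3) and fix $T>0$ and $h\ge0$. Rescaling to the unit ball shows that $v_T+Tn\log\Delta$ extends to a real-analytic function of $\Delta\in\mathbb R$. Thus $\partial^2_\Delta v_T$ is analytic on $(0,\infty)$ and tends to $+\infty$ at zero. By Theorem 3.1, it is strictly decreasing.

If $H$ is positive semi-definite, then $v_T$ is decreasing in $\Delta$ and bounded below by $-h\|g\|\Delta-Tn\log\Delta-O(1)$. Hence $v_T=o(\Delta^2)$, and its second derivative tends to zero. In Case II the limit is $\lambda_1$, by (3.21). This determines the curvature.

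**Theorem 4.1** *Assume (1.3), and let $T>0$ and $h\ge0$. As $\Delta$ runs over $(0,\infty)$, the derivative $\partial_\Delta^2v_T$ decreases strictly from $+\infty$ to $\min\{\lambda_1,0\}$.*

*If $\lambda_1\ge0$, then $v_T$ is strictly convex in $\Delta$.*

*If $\lambda_1<0$, then $v_T$ has exactly one inflection point in $\Delta$. It is strictly convex before that point and strictly concave after it.*

We can also see why no condition like (1.3) appears in [2]. Given any $H$ and $g$, append two coordinates with eigenvalue $\lambda_1$ and zero gradient. The enlarged problem satisfies (1.3). It has the same function $v$, because the component of a feasible point in the lowest eigenspace can be rotated into the original eigenspace without increasing the objective.

Letting $T\to0$ in the enlarged problem and applying Proposition 2.1, we find that $v(\cdot,h)$ is continuously differentiable on $(0,\infty)$ with a concave derivative. This recovers the smoothness and monotone curvature proved in [2] on the open half-line, including the hard case.

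## 5 A statistical problem

Consider two Gaussian populations with means $\mu_1,\mu_2$ and positive definite covariances $\Sigma_1,\Sigma_2$. Assign an observation $x$ to the second population when

$$(x-\mu_2)^\top\Sigma_2^{-1}(x-\mu_2)\le\Delta^2.$$

For an observation $X_1$ from the first population, put $X=\Sigma_2^{-1/2}(X_1-\mu_1)$ and $m=\Sigma_2^{-1/2}(\mu_1-\mu_2)$. The probability that $X_1$ is misclassified is $\Pi(\Delta,1)$, where

$$\Pi(\Delta,h)=P\big[\,\|X+hm\|\le\Delta\,\big]. \tag{5.1}$$

If $\Sigma_1$ is multiplied by $T$, then $-2T\log\Pi(\Delta,1)$ converges as $T\to0$ to the value $\kappa(\Delta^2)$ used in [2] to measure separation. The function (5.1) is also the acceptance probability of a quadratic test under the alternative $hm$.

Let $H$ be the inverse covariance of $X$ and let $g=-Hm$. Then $\log\Pi$ and $-v_1$ differ by a quadratic polynomial in $h$, so Theorem 3.1 applies.

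Now let $X$ be a centered Gaussian vector in a separable Hilbert space, with injective covariance. Every ball has positive probability. Projecting $X+hm$ on the first $N$ eigenvectors of the covariance gives probabilities that decrease to $\Pi$ as $N\to\infty$. By Proposition 2.1, we obtain the following.

**Theorem 5.1** *Let $X$ be a centered Gaussian vector with injective covariance in $\mathbb R^n$ or in a real separable Hilbert space, and let $m$ be any vector of that space. On every open segment in $\{\Delta>0,\ h\ge0\}$ with direction $(a,-b)$, $a,b\ge0$, the function $\log\Pi$ is differentiable and has a convex derivative. In particular:*

*(i) The reversed hazard rate $\partial_\Delta\Pi/\Pi$ of $\|X+hm\|$ is convex in $\Delta>0$.*

*(ii) The function $\partial_h\log\Pi$ is concave in $h>0$.*

Part (i) contains Sampford's convexity theorem [15]: take $n=1$, $h=1$, and $\Delta=m+z$, and let $m\to\infty$.

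It also passes to the squared norm. The rate $r(\Delta)=\partial_\Delta\Pi/\Pi$ is nonnegative and convex, and it is nonincreasing by Theorem 2.1. The same three properties then hold for $r(\sqrt t)/(2\sqrt t)$. So every finite positive linear combination of independent noncentral chi-square variables, with positive integer degrees of freedom, has a convex reversed hazard rate. The log-concavity results for distribution functions in [8], [11] give the monotonicity of this rate.

Part (ii) can be read as a statement about truncated laws. Let $Y$ be a centered nondegenerate Gaussian vector in $\mathbb R^n$, conditioned to lie in a centered ellipsoid. For every $g$, the variance of $g^\top Y$ under the exponential tilt $e^{hg^\top Y}$ is nonincreasing in $h\ge0$. Integrating twice in $h$ gives

$$\mathbb E\,e^{g^\top Y}\le\exp\left(\tfrac12\operatorname{Var}(g^\top Y)\right).$$

The variance here is that of the truncated law, so the constant cannot be improved.

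Finally, Theorem 5.1 turns interpolation into rigorous bounds. Suppose that $\Pi(\cdot,h)$ is known at $\Delta_1<\Delta_2<\Delta_3$, and let $S$ be the quadratic polynomial that interpolates $\log\Pi$ there. Then

$$\big(\log\Pi(\Delta,h)-S(\Delta)\big)(\Delta-\Delta_1)(\Delta-\Delta_2)(\Delta-\Delta_3)\ge0\qquad\text{for all }\Delta>0. \tag{5.2}$$

In particular, $\Pi\le e^{S}$ on all of $(0,\Delta_1]$. Three probabilities of moderate size therefore bound the misclassification probability at every smaller radius, with no further knowledge of the dimension, the means, or the covariances.

## 6 Final remarks

A linear change of variables carries our results to any ellipsoidal trust region. They do not hold for all symmetric convex regions. Consider the strictly convex quadratic

$$\tfrac12(s_1-4)^2+\tfrac12(s_2-2s_1+1)^2$$

on the square $\max\{|s_1|,|s_2|\}\le\Delta$. The minimizer is $(\Delta,2\Delta-1)$ for $\frac13\le\Delta\le1$ and $(\Delta,\Delta)$ for $1\le\Delta\le2$. The second derivative of the marginal function therefore jumps up from $1$ to $2$ at $\Delta=1$. By homogeneity and convergence of divided differences, the analogue of (1.4) fails for small $T$, both for $b=0$ and for $a=0$.

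There is no corresponding sign for the fourth derivative. For $n=1$ and $H=g=h=1$, the function $\partial_\Delta^2v$ drops from $1$ to $0$ at $\Delta=1$. The fourth divided differences of $v$ then take both signs, and so does $\partial^4_\Delta v_T$ for small $T$.

A multiplicity condition on $\lambda_1$ similar to (1.3) appears in the hidden convexity of trust-region problems with additional linear constraints [10]. We have shown that (1.3) is necessary for the inequality in the radius. We have not determined which of the remaining data satisfy the inequality in $h$ alone.
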